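# Minimax Regret with Poisson Decision Epochs under Hidden States and Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-driven systems are often controlled without access to their internal state, and they may change from one episode to the next. We study episodic reinforcement learning with Poisson decision epochs when the state is hidden, an adversary chooses the environment of each episode, only the total reward is reported, and the benchmark is the best history-dependent policy. For dynamics that are Lipschitz in time and have a fixed number of states, we prove that the minimax regret is $\Theta(T^{2/3})$. This exponent was previously known for a fixed, fully observed MDP. With no bound on the number of states, the minimax regret is $\Theta(T^{2/3}(\log T)^{(H-2)/3})$ for $H$ epochs per episode, and $T^{2/3}\exp(\Theta((\log T)^{1/4}))$ for a fixed time budget. We then remove smoothness. With $H$ epochs, the exponent remains $2/3$ for hidden discrete-event systems whose timers have an arbitrary joint law and known speeds. It becomes $(3H-2)/(4H-2)$ when the speeds are arbitrary. All lower bounds hold for environments that stay fixed across episodes.

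## 1 Introduction

In queueing and service systems, the chance to act arrives at random times. Guo, Iverson, Wijetunga and Chang (2026) modelled this by an episodic Markov decision process (MDP) whose decision epochs form a Poisson process and whose rewards and transitions are Lipschitz in time. They proved regret bounds of order $T^{2/3}$, up to logarithms, and showed that the exponent is optimal. Their learner sees the state and every reward, and meets the same MDP in all episodes. They left adversarial environments and weaker feedback open.

Their method pools decisions made at nearby times. It works because the present time and state summarize the past. This fails once the state is hidden or the transitions change between episodes. The times of earlier epochs then carry information, and the best policy may depend on all of them. Binning the $H-1$ random times of an episode gives the rate $T^{H/(H+1)}$ of a Lipschitz contextual bandit. With a fixed time budget the number of epochs is unbounded, and binning gives no exponent below one.

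We show that this curse of dimensionality does not occur. Time enters a hidden Markov system through one matrix factor per epoch, and it enters a discrete-event system through comparisons between event times. Environments of either kind can tell only a limited number of policies apart. Counting these policies is a problem in approximation theory and geometric discrepancy, and its solution determines the regret. Appendix A reviews earlier work.

**Our Contributions.** The table gives the minimax regret with hidden states, adversarial environments and total-reward feedback.

| Environments | $H$ epochs per episode | Fixed time budget |
|---|---|---|
| Lipschitz, $S$ states | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| Lipschitz, any number of states | $\Theta\big(T^{2/3}(\log T)^{(H-2)/3}\big)$ | $T^{2/3}e^{\Theta((\log T)^{1/4})}$ |
| No smoothness, known speeds | $\widetilde\Theta(T^{2/3})$ | not treated |
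| No smoothness, arbitrary speeds | $\widetilde\Theta\big(T^{(3H-2)/(4H-2)}\big)$ | not treated |

First, in Section 3.1, we give one algorithm for all these classes. It runs exponential weights on a tree of policies, with learning rates that depend on the number of epochs.

Second, in Section 3.2, we treat Lipschitz environments. For a fixed number of states, the order in $T$ is the same as for a fixed, fully observed MDP. We also find the price of an unbounded hidden state space, which differs between the two episode formulations.

Third, in Section 3.3, we show that the exponent $2/3$ does not need smoothness. It holds for queueing networks with boundedly many hidden events and arbitrary, dependent service times. Arbitrary speeds raise the exponent, but it stays below $3/4$.

Finally, in Section 3.4, we prove the lower bounds, using fixed environments in which only one action per episode matters.

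These results concern the dependence on $T$. Our constants are at least exponential in the horizon, which cannot be avoided in this generality (Remark 1). The algorithm is not computationally efficient.

## 2 Preliminary and Problem Statement

The learner plays $T$ episodes. It has a finite action set $\mathcal A$ of size $A\ge2$ and a finite observation set $\mathcal O$. The epochs of an episode are $h_0=0$ and the points $h_1<h_2<\cdots$ of a Poisson process with known rate $\lambda$. The episode ends after epoch $N$.

- In the *fixed-jump* setting, $N=H-1$ for an integer $H\ge2$.
- In the *fixed-time* setting, $h_N$ is the last epoch before time $H>0$.

At epoch $n$ the learner sees $h_n$ and an observation $o_n$, and chooses $a_n$. After its last action it is told the total reward $Y\in[0,N+1]$.

An *environment* is a measurable procedure with a private random seed, independent of the epochs. It computes $o_n$ from $h_0,\dots,h_n,a_0,\dots,a_{n-1}$, and $Y$ from all times and actions. We consider two kinds.

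**Assumption 1 (Lipschitz environments).** There is a hidden state $x_n$ in a finite set, with $x_0$ fixed and $o_n=\mathrm{obs}(x_n)$. At epoch $n$ the environment independently draws a reward in $[0,1]$ with mean $r_{h_n}(x_n,a_n)$ and a state $x_{n+1}\sim P_{h_n}(\cdot\mid x_n,a_n)$. The rewards sum to $Y$. For a constant $L>0$ and all $x,a,s,s'$,
$$|r_s(x,a)-r_{s'}(x,a)|\le L|s-s'|,\qquad \|P_s(\cdot\mid x,a)-P_{s'}(\cdot\mid x,a)\|_1\le L|s-s'|.$$

Let $\mathcal L_S$ be the class of these environments with at most $S$ states, and let $\mathcal L_\infty=\bigcup_S\mathcal L_S$. Taking $\mathrm{obs}$ to be the identity gives the MDPs of Guo et al. Observation noise can be made part of the state.

**Assumption 2 (timed environments).** In the fixed-jump setting, fix $\mathcal W\subseteq\mathbb R^{H-1}$ and an integer $q$. The environment accesses $h=(h_1,\dots,h_{H-1})$ only through at most $q$ tests of the form $w\cdot h\le c$ or $w\cdot h<c$, with $w\in\mathcal W$ and $c\in\mathbb R$. Each test may depend on the seed, the actions so far and the earlier answers.

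Call this class $\mathcal T(\mathcal W,q)$. For example, take a queueing network that schedules at most $E$ internal events per episode, each after a delay measured from an epoch or from another event. The seed holds all delays, with any joint law. Observations and rewards depend on the seed, the actions and the order of events. Every event time then has the form $h_i+c$, so $(E+H)^2$ tests of differences $h_i-h_j$ determine the order.

If timers can be paused, or can run at speeds from a known finite set, induction over the events shows that a larger finite $\mathcal W$ suffices. Arbitrary random speeds are covered by $\mathcal W=\mathbb R^{H-1}$.

**Policy values.** A policy $\pi$ is any measurable, possibly randomized, rule for choosing $a_n$ from the history of the episode. Define the loss $\ell=N+1-Y$. On $\{N=d\}$ a trajectory is $z=(h,\sigma)$, where $h=(h_1,\dots,h_d)$ and $\sigma=(o_0,a_0,\dots,o_d,a_d)$. Let $\pi[z]\in[0,1]$ be the product of the probabilities that $\pi$ assigns to the actions along $z$.

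Fix the times $h$ and feed the actions of $\sigma$ to the environment. Let $g_\sigma(h)$ be the probability that it returns the observations of $\sigma$, and let $f_\sigma(h)$ be the expectation of $\ell$ times the indicator of that event. Let $\mu_d$ be the sub-probability law of $h$ on $\{N=d\}$. Under $\pi$, the trajectory has law $\pi[z]g_\sigma(h)\mu_d(dh)$, and the expected loss is
$$J(\pi)=\sum_dJ_d(\pi),\qquad J_d(\pi)=\sum_\sigma\int\pi[h,\sigma]\,f_\sigma(h)\,\mu_d(dh).\tag{1}$$

Before episode $t$, an adversary who knows the earlier episodes picks an environment from a class $\mathcal C$. Write $J^t$ for its expected loss function. The regret is
$$R_T=\sup_\pi\ \mathbb E\sum_{t=1}^T\big(\ell_t-J^t(\pi)\big).$$
The minimax regret $R_T^\star(\mathcal C)$ is the infimum over learners of the supremum over adversaries. The learner knows $T$ and $\mathcal C$.

We rescale time so that $\lambda=1$, and assume that $T$ is large. Positive constants $c,C$ may depend on $A,|\mathcal O|,H,\lambda$ and the parameters of the class. In the fixed-time setting they do not depend on $d$.

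## 3 Main Algorithms and Results

The upper bounds follow three steps.

**Step 1. Competing with finitely many policies.** We group policies that every environment values almost equally, and run exponential weights on the groups.

**Step 2. Localizing in time.** By (1), policies can be grouped according to their integrals against the functions $f_\sigma$ on small cubes.

**Step 3. Counting the groups.** The structure of $f_\sigma$ limits the number of groups. We balance this number against the error made within a group.

### 3.1 Exponential Weights on a Tree of Policies

**Step 1.** For each $d\ge0$, let $\mathcal P_d$ be a finite partition of the set of all policies. It has *accuracy* $\epsilon_d$ if $|J_d(\pi)-J_d(\pi')|\le\epsilon_d$ for all environments in $\mathcal C$ and all $\pi,\pi'$ in a common cell. Suppose that all but finitely many $\mathcal P_d$ have a single cell.

The cells of the common refinement of $\mathcal P_0,\dots,\mathcal P_d$ are the nodes at depth $d$ of a tree, whose root has depth $-1$. Beyond some depth every node has one child. We call the nodes at that depth leaves, and choose one policy from each leaf.

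The algorithm keeps a distribution $Q(\cdot\mid v)$ on the children of each node $v$. Let $\bar\pi_v[z]$ be the mean of $\pi[z]$ when the leaf is reached by walking down from $v$ according to $Q$. Write $\bar\pi[z]$ for its value at the root.

> **Algorithm 1: Tree exponential weights**
>
> **Input:** partitions $\mathcal P_d$ and learning rates $\eta_d>0$. Start with every $Q(\cdot\mid v)$ uniform.
>
> For each episode:
> 1. Walk from the root to a leaf according to $Q$, and play its policy. Observe $z$, $\ell$ and $d=N$.
> 2. For each node $v$ at depth $d$, set $G(v)=\ell\,\bar\pi_v[z]/\bar\pi[z]$.
> 3. For $n=d,\dots,0$ and each node $v$ at depth $n-1$, set
> $$G(v)=-\eta_n^{-1}\log\sum_{v'}Q(v'\mid v)e^{-\eta_nG(v')},$$
> and then multiply each $Q(v'\mid v)$ by $e^{-\eta_n(G(v')-G(v))}$.

**Lemma 1.** With $\bar\eta_d=\max_{n\le d}\eta_n$, Algorithm 1 satisfies
$$R_T\le\sum_d\left[\frac{\log|\mathcal P_d|}{\eta_d}+T\epsilon_d+\frac T2\,\bar\eta_d\,(d+1)^2A^{d+1}\,\mathbb P(N=d)\right].$$

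**Proof.** Fix a policy $\pi$, and let $v_n$ be the node at depth $n$ that contains it. The potential $\Phi=\sum_n\eta_n^{-1}\log(1/Q(v_n\mid v_{n-1}))$ is nonnegative and starts at no more than $\sum_n\eta_n^{-1}\log|\mathcal P_n|$. In an episode with $N=d$, the updates telescope and $\Phi$ decreases by $G(\mathrm{root})-G(v_d)$.

The soft minimum $-\eta^{-1}\log\mathbb Ee^{-\eta X}$ is increasing in $X$ and nonincreasing in $\eta$. Let $Q(v)$ be the probability of reaching $v$. Summing over the nodes at depth $d$,
$$G(\mathrm{root})\ge-\frac1{\bar\eta_d}\log\sum_vQ(v)e^{-\bar\eta_dG(v)}\ge\sum_vQ(v)G(v)-\frac{\bar\eta_d}2\sum_vQ(v)G(v)^2\ge\ell-\frac{\bar\eta_d\,\ell^2}{2\bar\pi[z]}.$$
The last step uses $\sum_vQ(v)\bar\pi_v[z]=\bar\pi[z]$ and $\bar\pi_v[z]\le1$.

Now condition on the past and on the current environment. For each action sequence, the $g_\sigma(h)$ sum to one over the observation sequences. Hence
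$$\mathbb E\big[\mathbf 1\{N=d\}/\bar\pi[z]\big]\le A^{d+1}\,\mathbb P(N=d).$$
By (1), $\mathbb E[\mathbf 1\{N=d\}G(v_d)]$ is an average of $J_d(\pi')$ over policies $\pi'\in v_d$. It is therefore at most $J_d(\pi)+\epsilon_d$. Use $\ell\le d+1$, and sum over $d$ and over the episodes. ∎

**Step 2.** Let $\mathcal U$ be the set of Borel functions $u:[0,1]^d\to[0,1]$, and let $\mathcal G$ be a class of functions on $[0,1]^d$. A *$\delta$-partition* is a partition of $\mathcal U$ such that $|\int(u-u')g|\le\delta$ for all $g\in\mathcal G$ and all $u,u'$ in a common cell. Let $\mathcal H(\mathcal G,\delta)$ be the logarithm of the smallest size of a $\delta$-partition.

We say that $\mathcal G$ *represents $f_\sigma$ on a cube with weight $W$* if, after the cube is rescaled to $[0,1]^d$, the function $f_\sigma$ is an integral of members of $\mathcal G$ against a signed measure of total variation at most $W$. Equality is needed only where the times are increasing.

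**Lemma 2.** In the fixed-jump setting, let $d=H-1$. Suppose that $\mathcal G$ represents every $f_\sigma$ on every unit cube with weight $C$. Suppose also that, for some $\beta>0$ and $\gamma\ge0$,
$$\mathcal H(\mathcal G,\delta)\le C\delta^{-\beta}\log^\gamma(2+1/\delta)\quad\text{for all }\delta>0.$$
Then $R_T^\star\le CT^{(\beta+1)/(\beta+2)}(\log T)^{\gamma/(\beta+2)}$.

**Proof.** The density of $\mu_d$ is $e^{-h_d}$ on $\{0<h_1<\dots<h_d\}$. Cover this set by the cubes $b+[0,1]^d$ with integers $0\le b_1\le\dots\le b_d$. On such a cube, $\pi[h,\sigma]$ times the density equals $e^{-b_d}u_{b,\sigma}(h-b)$ for some $u_{b,\sigma}\in\mathcal U$.

Group policies by the cell of each $u_{b,\sigma}$ in an optimal $\epsilon e^{b_d/2}$-partition. The accuracy is at most $C\epsilon\sum_be^{-b_d/2}\le C\epsilon$, and
$$\log|\mathcal P_d|\le C\epsilon^{-\beta}\log^\gamma(2+1/\epsilon)\sum_be^{-\beta b_d/2}\le C\epsilon^{-\beta}\log^\gamma(2+1/\epsilon).$$
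Apply Lemma 1 with all other partitions trivial, and with $\epsilon$ and all learning rates equal to $((\log T)^\gamma/T)^{1/(\beta+2)}$. ∎

### 3.2 Lipschitz Environments

**Step 3.** We use two classes on $[0,1]^d$. The class $\mathcal G^{\rm prod}_\rho$ consists of the products $\prod_jg_j(y_j)$ of $\rho$-Lipschitz functions bounded by one.

For the second class, let $\hat g_k$, $k\in\mathbb N_0^d$, be the coefficients of $g$ in the orthonormal cosine basis of $L_2([0,1]^d)$. The class $\mathcal G_\rho^{\rm mix}$ consists of the functions with
$$\sum_k\hat g_k^2/s_k^2\le1,\qquad s_k=\prod_{j:\,k_j>0}\frac{\rho}{2k_j}.$$

**Lemma 3.** Consider a Lipschitz environment with $S$ states and a cube of side $\Delta$, and put $\rho=2L\Delta$. Then $\mathcal G_\rho^{\rm prod}$ represents $f_\sigma$ with weight $(d+1)S^{d+1}$, and $\mathcal G_\rho^{\rm mix}$ represents it with weight $(d+1)2^{d/2}$.

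**Lemma 4.** For all $\delta>0$:

- (a) $\mathcal H(\mathcal G_\rho^{\rm prod},\delta)\le C^d/\delta$, where $C$ depends only on an upper bound for $\rho$.
- (b) $\mathcal H(\mathcal G_\rho^{\rm mix},\delta)\le C\delta^{-1}\log^{d-1}(2+1/\delta)$, where $C$ depends on $d$ and $\rho$.
- (c) $\mathcal H(\mathcal G_\rho^{\rm mix},\delta)\le18\,\delta^{-1-\tau}(1+2\rho^{1+\tau}/\tau)^d$ for every $\tau\in(0,1]$.

Both lemmas are proved in Appendix B.

**Theorem 1 (Fixed number of states).** For every $S\ge3$, in both the fixed-jump and the fixed-time setting,
$$cT^{2/3}\le R_T^\star(\mathcal L_S)\le CT^{2/3}.$$

**Theorem 2 (Any number of states).** In the fixed-jump setting,
$$cT^{2/3}(\log T)^{(H-2)/3}\le R_T^\star(\mathcal L_\infty)\le CT^{2/3}(\log T)^{(H-2)/3}.$$
In the fixed-time setting,
$$T^{2/3}\exp\!\big(c(\log T)^{1/4}\big)\le R_T^\star(\mathcal L_\infty)\le T^{2/3}\exp\!\big(C(\log T)^{1/4}\big).$$

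The fixed-jump upper bounds follow from Lemmas 2 and 3, with parts (a) and (b) of Lemma 4. The fixed-time upper bounds are proved in Appendix C. There the rarity of long episodes allows learning rates that grow factorially with depth. With one common rate, the same calculation would give the power $1/3$ of $\log T$ in the exponent, in place of $1/4$.

**Remark 1.** A hidden lock that pays only for one secret sequence of $H$ actions belongs to $\mathcal L_{2H}$, and finding that sequence takes order $A^H$ episodes (see Krishnamurthy et al., 2016). Exponential dependence on the horizon is therefore necessary. For a fixed, fully observed MDP, the polynomial constants of Guo et al. are better than ours.

### 3.3 Hidden Events in Place of Smoothness

Let $d=H-1$. Let $\mathcal G_{\mathcal W,q}$ consist of the indicators of intersections of at most $q$ half-spaces with normals in $\pm\mathcal W$. For a fixed seed and action sequence, a timed environment is a decision tree in $h$ with at most $2^q$ leaves. So $\mathcal G_{\mathcal W,q}$ represents $f_\sigma$ on every unit cube with weight $H2^q$.

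**Lemma 5.** For all $\delta>0$:

- (a) If $\mathcal W$ is finite, then $\mathcal H(\mathcal G_{\mathcal W,q},\delta)\le C\delta^{-1}\log^{2d}(2+1/\delta)$.
- (b) For any $\mathcal W$, $\mathcal H(\mathcal G_{\mathcal W,q},\delta)\le C\delta^{-\beta}\log^{1+\beta/2}(2+1/\delta)$, where $\beta=2d/(d+1)$.

The proof is in Appendix B. With Lemma 2, it gives the upper bounds in the next two theorems.

**Theorem 3 (Known speeds).** If $\mathcal W$ is finite, then
$$R_T^\star(\mathcal T(\mathcal W,q))\le CT^{2/3}(\log T)^{2(H-1)/3}.$$
If $\mathcal W$ contains the coordinate vectors and $q\ge2(H-1)$, then $R_T^\star(\mathcal T(\mathcal W,q))\ge cT^{2/3}(\log T)^{(H-2)/3}$.

**Theorem 4 (Arbitrary speeds).** For every $q\ge2$,
$$cT^{\frac{3H-2}{4H-2}}\le R_T^\star(\mathcal T(\mathbb R^{H-1},q))\le CT^{\frac{3H-2}{4H-2}}\sqrt{\log T}.$$

The upper bounds use only the functions $f_\sigma$ and the range of $Y$. They therefore also cover a bounded holding cost averaged over a fixed time interval, since it has the same mean as the cost at a hidden uniform time.

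### 3.4 Lower Bounds

All lower bounds use one embedded decision problem. Identify the actions with signs $\pm1$, using both signs. In the fixed-jump setting, take $B=1$ and $1\le d\le H-1$. In the fixed-time setting, take $B=H$ and any $d\ge1$. Put
$$\Delta=B/d,\qquad\Omega=\prod_{j=1}^d\big((j-1)\Delta,\,j\Delta\big),\qquad p=\Delta^d.$$
Norms and inner products on $\Omega$ refer to the uniform probability measure.

Let $F:\Omega\to[-1,1]$, extended by zero. An environment *realizes* $F$ if its observations are constant and, given the times and actions, $Y$ is Bernoulli with mean $\frac12+\frac12a_dF(h_1,\dots,h_d)$. If $N<d$, it pays zero.

**Lemma 6.** Let $F$ be random. Suppose that $\mathbb Ee^{\theta\langle b,F\rangle}\le e^{\theta^2v^2/2}$ for all real $\theta$ and all fixed $b:\Omega\to[-1,1]$. Then every learner, run against a fixed environment that realizes $F$, has regret averaged over $F$ at least
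$$\tfrac12e^{-B}pT\Big(\mathbb E\|F\|_1-v\sqrt{2pT\,\mathbb E\|F\|_2^2}\Big).$$

**Proof.** Let $b_t(h)$ be the conditional mean of $a_d$ in episode $t$, given the earlier episodes and the times $h=(h_1,\dots,h_d)$. The best policy plays $\operatorname{sgn}F$. The density of $h$ on $\Omega$ lies in $[e^{-B},1]$, and $|F|-b_tF\ge0$. So the regret in episode $t$ is at least $\frac12e^{-B}p\,\mathbb E(\|F\|_1-\langle b_t,F\rangle)$.

Let $\mathbb P_F$ be the law of the interaction. The divergence of $\mathrm{Ber}(\frac{1+y}2)$ from $\mathrm{Ber}(\frac12)$ is at most $y^2$, so the chain rule gives $\mathrm{KL}(\mathbb P_F\|\mathbb P_0)\le pT\|F\|_2^2$. Apply the Donsker–Varadhan inequality with the reference law under which $F$ is independent of data drawn from $\mathbb P_0$. This gives
$$\theta\,\mathbb E\langle b_t,F\rangle\le pT\,\mathbb E\|F\|_2^2+\theta^2v^2/2.$$
Optimize over $\theta>0$ and sum over $t$. ∎

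**Lower bound sketch.** A hidden state can realize a multiple of any $d$-fold integral of a bounded function. We project a Gaussian field onto this convex class. The projection keeps enough size while remaining hard to predict, which gives Theorems 1–3. For Theorem 4, we write a sum of smooth bumps as a mixture of half-spaces. Appendix D has the details.

## 4 Conclusion

The exponent $2/3$ for Poisson decision epochs survives hidden states, adversarial dynamics and total-reward feedback. With a fixed number of epochs, it also survives the replacement of smoothness by boundedly many hidden events with known speeds. Arbitrary speeds change the exponent.

Several questions remain. We have not determined the logarithmic factors in Theorems 3 and 4, or treated timed environments with a fixed time budget. It would also be valuable to attain these rates efficiently, and to find observability conditions that make the constants polynomial in the horizon.

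## Appendix A: Related Work

**Continuous-time RL and Lipschitz bandits.** The closest work is Guo et al. (2026), from which we take Assumption 1 and both episode formulations. Gao and Zhou (2022) obtain square-root regret for fully observed, time-homogeneous continuous-time MDPs. Lipschitz contextual bandits in dimension $d$ have exponent $(d+1)/(d+2)$ (Rigollet and Zeevi, 2010; Slivkins, 2014). We know of no earlier minimax rates for hidden or adversarial dynamics with Poisson epochs.

**Hidden states, adversaries and indirect feedback.** In discrete time, adversarial transitions are studied by Abbasi-Yadkori et al. (2013), Liu et al. (2022) and Schlisselberg et al. (2026). Zhuo et al. (2026) study learning from the total reward alone. With finitely many histories, the main question is the dependence on the horizon. Poisson times create a continuum of histories, which puts the exponent of $T$ in question.

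Trajectory weighting goes back to Kearns et al. (1999). In the fixed-jump setting, Algorithm 1 is EXP4 (Auer et al., 2002). Its tree update is a dilated-entropy step (Hoda et al., 2010), and Bai et al. (2022) use layer-dependent weights in such steps.

**Entropy and discrepancy.** The entropy orders for bounded mixed derivatives are classical (Kashin and Temlyakov, 1995; Dũng et al., 2018). We include proofs because we need dual forms and explicit dependence on the dimension. Lemma 4(a) uses the greedy approximation of Frieze and Kannan (1999). Lemma 5 uses relations between half-spaces from Varchenko and Gelfand (1987), standard dyadic decompositions, and Beck's (1987) jittered sampling; see Matoušek (1999).

The entropy of mixtures of half-spaces was determined by Siegel and Xu (2024). The Sobolev embedding in Appendix D.3 is known in this literature (Bach, 2017; Mao et al., 2024). Lemma 6 uses the information bound of Russo and Zou (2016). Projecting a Gaussian onto a convex set is an idea we take from Rothvoss (2017).

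## Appendix B: Entropy Proofs (Lemmas 3–5)

Here and in Appendix D, $\pi$ denotes the number $3.14\ldots$

### B.1 Proof of Lemma 3

Fix $\sigma$. For $j,n\in\{0,\dots,d\}$, define the matrix
$$M_{j,n}(s)[x,x']=\mathbf 1\{\mathrm{obs}(x)=o_j\}\,P_s(x'\mid x,a_j)\,\big(1-\mathbf 1\{j=n\}\,r_s(x,a_j)\big).$$
Then
$$f_\sigma(h)=\sum_{n=0}^de_{x_0}^\top M_{0,n}(0)M_{1,n}(h_1)\cdots M_{d,n}(h_d)\mathbf 1.$$
This formula is defined for unordered times too. In the maximum absolute row-sum norm, each factor is bounded by one and is $2L$-Lipschitz. Expanding the product over state sequences proves the first claim.

For the second claim, we may assume that the factors are smooth. Indeed, extending them constantly to $s<0$ and mollifying preserves both bounds, and the conclusion passes to the limit by Fatou's lemma.

Let $g$ be $f_\sigma$ on the rescaled cube. Each variable occurs in one factor of each product. So for $I\subseteq\{1,\dots,d\}$, differentiating once in each variable of $I$ gives $\|\partial_Ig\|_\infty\le(d+1)\rho^{|I|}$. Integrate by parts against the orthonormal functions $\prod_{j\in I}\sqrt2\sin(\pi k_jy_j)$. Bessel's inequality gives
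$$\sum_{k:\ \mathrm{supp}(k)=I}\hat g_k^2\prod_{j\in I}(\pi k_j)^2\le(d+1)^2\rho^{2|I|}.$$
Divide by $\rho^{2|I|}$ and sum over $I$ to obtain $\sum_k\hat g_k^2/s_k^2\le(d+1)^22^d$. ∎

### B.2 Ellipsoids

Define the layers
$$\Gamma_n=\Big\{k\in\mathbb N^d:\sum_j\lfloor\log_2k_j\rfloor=n\Big\},\qquad K_n=|\Gamma_n|=2^n\binom{n+d-1}{d-1}.$$

**Lemma 7.** Let $s_k>0$ tend to zero. The ellipsoid $\{(s_ky_k)_k:\|y\|_2\le1\}$ has a partition into cells of diameter at most $3\delta$ whose size has logarithm at most
$$\sum_{k:\ s_k>\delta}\log(3s_k/\delta).$$
If $s_k\le2^{-n}$ on $\Gamma_n$ for all $n$, and $\delta=2^{-j}$, this sum is at most $3K_j$.

**Proof.** Project onto the coordinates with $s_k>\delta$, and take a maximal $\delta$-separated subset of the projected ellipsoid. Balls of radius $\delta/2$ around its points are disjoint and lie in $3/2$ times that ellipsoid. So there are at most $\prod(3s_k/\delta)$ points. Assign each vector to a nearest one.

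Within a cell, the projections differ by at most $2\delta$, and so do the remaining coordinates. The diameter is thus at most $\sqrt8\,\delta$. For the last claim, use $K_{j-i}\le2^{-i}K_j$ and $\sum_{i\ge1}2^{-i}\log(3\cdot2^i)<3$. ∎

### B.3 Proof of Lemma 4

**Parts (b) and (c).** For $g\in\mathcal G_\rho^{\rm mix}$, Cauchy–Schwarz gives
$$\Big|\int(u-u')g\Big|\le\big\|\big(s_k(\hat u_k-\hat u'_k)\big)_k\big\|_2.$$
Since $\|u\|_2\le1$, Lemma 7 applies. If $k+\mathbf 1\in\Gamma_n$, then $s_k\le\max(1,\rho)^d2^{-n}$. This proves (b).

For (c), use $\log(3y)\le2y^{1+\tau}$ for $y\ge1$, together with
$$\sum_ks_k^{1+\tau}=\Big(1+(\rho/2)^{1+\tau}\sum_{m\ge1}m^{-1-\tau}\Big)^d\le\big(1+2\rho^{1+\tau}/\tau\big)^d.$$

**Part (a).** Split the one-dimensional frequencies into blocks $\{k:2^n\le k+1<2^{n+1}\}$. For a $\rho$-Lipschitz function bounded by one, the coefficients in block $n$ have Euclidean norm at most $\max(1,\rho)2^{-n}$. This follows by integrating by parts as above.

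For $\mathbf n\in\mathbb N_0^d$, let $\hat u_{\mathbf n}$ be the tensor of coefficients of $u$ in the product of blocks $n_1,\dots,n_d$. It lies in the Euclidean unit ball. Put $m=\sum_jn_j$ and $a=m-\max_jn_j$. Let $\|\cdot\|_\vee$ be the largest inner product with a tensor product of unit vectors. For $g\in\mathcal G_\rho^{\rm prod}$,
$$\Big|\int(u-u')g\Big|\le\max(1,\rho)^d\sum_{\mathbf n}2^{-m}\|\hat u_{\mathbf n}-\hat u'_{\mathbf n}\|_\vee.\tag{2}$$

Let $E_{\mathbf n}(\theta)$ be the logarithm of the covering number of the Euclidean unit ball at radius $\theta$ in $\|\cdot\|_\vee$. A volume comparison gives
$$E_{\mathbf n}(\theta)\le2^m\log(1+2/\theta)\le C2^m\theta^{-1/4}.$$

For a second bound, take a $1/(2d)$-net of each factor's unit sphere, and form all tensor products of net points. Their number has logarithm at most $Cd^22^{m-a}$. If $\|y\|_\vee>\theta$, one such product $t$ has $\langle y,t\rangle\ge\theta/2$. Replacing $y$ by $y-\theta t/2$ then lowers $\|y\|_2^2$ by at least $\theta^2/4$. This process stops within $4/\theta^2$ steps, so
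$$E_{\mathbf n}(\theta)\le Cd^22^{m-a}\theta^{-2}.$$
Combining this with the geometric mean of the two bounds, with weights $6/7$ and $1/7$, gives
$$E_{\mathbf n}(\theta)\le Cd^22^{m-a/7}\min(\theta^{-1/2},\theta^{-2}).$$

Now set
$$x=2^m\delta,\qquad\omega_{\mathbf n}=2^{-a/28}\min(x,1/x)^{1/4},\qquad\theta_{\mathbf n}=x\,\omega_{\mathbf n}.$$
Then $2^{-m}\theta_{\mathbf n}=\delta\omega_{\mathbf n}$. Using $\theta^{-1/2}$ when $x\le1$ and $\theta^{-2}$ when $x>1$, we also get $E_{\mathbf n}(\theta_{\mathbf n})\le Cd^2\omega_{\mathbf n}/\delta$.

Moreover $\sum_{\mathbf n}\omega_{\mathbf n}\le C^d$. To see this, choose which coordinate is largest, sum a two-sided geometric series in that coordinate, and then sum $2^{-a/28}$ over the others.

Group the functions $u$ by the covering ball assigned to each $\hat u_{\mathbf n}$. By (2), this is a $C^d\delta$-partition, and its size has logarithm at most $C^d/\delta$. Rescaling $\delta$ proves (a). ∎

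### B.4 Proof of Lemma 5

For $\delta\ge1$ one cell suffices, so by monotonicity we need only consider small $\delta$. We may assume $0\notin\mathcal W$.

**Part (a).** Let $\chi_i=\mathbf 1\{w_i\cdot y\le c_i\}$. Suppose $\sum_{i\in I}\alpha_iw_i=0$ with every $\alpha_i\ne0$. Then $\sum_{i\in I}\alpha_i(w_i\cdot y-c_i)$ is constant. After changing all signs if needed, it is nonpositive, so its terms cannot all be positive.

Hence a product over $i\in I$ of factors $\chi_i$ or $1-\chi_i$ vanishes almost everywhere. Expanding it expresses $\prod_{i\in I}\chi_i$ as a signed sum of shorter products. By induction, every member of $\mathcal G_{\mathcal W,q}$ is almost everywhere a signed sum of at most $2^{q^2}$ products with linearly independent normals.

Complete each independent set to a basis using coordinate vectors. There are finitely many resulting coordinate systems. In each, the products are indicators of orthants, and the unit cube can be rescaled to fit inside $[0,1]^d$. It therefore suffices to prove the bound for the boxes $[0,y]\subseteq[0,1]^d$, and then take a common refinement.

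Fix $j\ge1$. For each product $R$ of dyadic intervals with volume at least $2^{-j}$, record $\lfloor2^j\int_Ru\rfloor$. There are at most $C2^jj^{d-1}$ such boxes, so the number of records has logarithm at most $C2^jj^d$. Functions with the same record have integrals within $2^{-j}$ on every dyadic box, including the smaller ones.

Apart from a set of volume $d2^{-j}$, any $[0,y]$ is a disjoint union of at most $(j+1)^d$ dyadic boxes. The records thus form a $Cj^d2^{-j}$-partition. Choose $2^j$ of order $\delta^{-1}\log^d(1/\delta)$.

**Part (b).** Divide the unit cube into $K=R^d$ coarse cubes of side $1/R$, and further into fine cubes of side $1/K$. A hyperplane meets at most $Cn^{d-1}$ cubes of a grid of side $1/n$. Move the mass $u(y)\,dy$ of each fine cube to its center. This changes the mass of each polyhedron in our class by at most $C/K$.

Independently in each coarse cube, sample one center in proportion to its mass, and give it the mass of the whole coarse cube. For a fixed polyhedron, only the $CR^{d-1}$ coarse cubes that meet its defining hyperplanes contribute an error. These errors are independent, centered and bounded by $1/K$.

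Our polyhedra cut out at most $K^C$ subsets of the $K^d$ centers. By Hoeffding's inequality and a union bound, some sample has all errors at most
$$CK^{-1}\sqrt{R^{d-1}\log K}\le CR^{-(d+1)/2}\sqrt{\log R}.$$
Record this sample, with its masses rounded to multiples of $K^{-2}$. The records form a $CR^{-(d+1)/2}\sqrt{\log R}$-partition whose size has logarithm at most $CR^d\log R$. Solving for $R$ proves (b). ∎

## Appendix C: Fixed Time Budget (Upper Bounds in Theorems 1 and 2)

Put $\epsilon=\eta=T^{-1/3}$ and $\epsilon_d=2^{-d}\epsilon$. For $d=0$, round the finitely many numbers $\pi[\sigma]$. This gives accuracy $\epsilon_0$ with $\log|\mathcal P_0|\le C/\epsilon$.

For $d\ge1$, the density of $\mu_d$ is $e^{-H}$ on $\{0<h_1<\dots<h_d<H\}$. At most $\binom{2d-1}{d}\le4^d$ grid cubes of side $H/d$ cover this set. Apply Lemma 3 on each of them, with $\rho=2LH/d$. Use $\mathcal G^{\rm prod}_\rho$ for Theorem 1 and $\mathcal G^{\rm mix}_\rho$ for Theorem 2.

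On each cube and for each $\sigma$, group policies by a $\delta_d$-partition of the rescaled function $\pi[h,\sigma]\mathbf 1\{h_1<\dots<h_d\}$. Each cube has volume $(H/d)^d$, so the accuracy is at most $(C_1/d)^d\delta_d$ for a constant $C_1\ge1$. Take $\delta_d=\epsilon_d(d/C_1)^d$. Lemma 4(a) and (c) give
$$\log|\mathcal P_d|\le\frac1\epsilon\Big(\frac Cd\Big)^d\quad\text{for }\mathcal L_S,\qquad\log|\mathcal P_d|\le\frac1{\epsilon^{1+\tau}}\Big(\frac Cd\Big)^d\Big(1+\frac C{d\tau}\Big)^d\quad\text{for }\mathcal L_\infty.\tag{3}$$
Both bounds tend to zero as $d\to\infty$, so only finitely many partitions are nontrivial.

Choose $\eta_d=\eta\,d!/(2AH)^d$. This sequence is log-convex, so $\bar\eta_d\le\eta+\eta_d$. Since $\mathbb P(N=d)=e^{-H}H^d/d!$, the last two terms of Lemma 1 sum to at most $CT(\epsilon+\eta)\le CT^{2/3}$.

For $\mathcal L_S$, the first term sums to at most $C/(\epsilon\eta)=CT^{2/3}$. This proves the upper bound in Theorem 1.

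For $\mathcal L_\infty$, use (3) and $d!\ge(d/e)^d$. With $x=C\tau^{-1/3}$,
$$\sum_{d\ge1}\Big(\frac C{d^2}\Big)^d\Big(1+\frac C{d\tau}\Big)^d\le C+\sum_{d\ge1}\Big(\frac xd\Big)^{3d}\le C+\Big(\sum_{d\ge0}\frac{x^d}{d!}\Big)^3=C+e^{3x}.$$
Hence $R_T\le CT^{2/3}\exp(\frac\tau3\log T+C\tau^{-1/3})$. Taking $\tau=(\log T)^{-3/4}$ proves the upper bound in Theorem 2. ∎

## Appendix D: Lower Bound Construction

### D.1 A prior with bounded mixed derivative

For $D$ on $[0,1]^d$, write $(\mathcal ID)(y)=\int_{[0,y]}D$. The set $\mathcal F=\{\mathcal ID:\|D\|_\infty\le1\}$ is closed, convex and symmetric in $L_2$.

**Lemma 8.** There is an absolute constant $C$ such that, for all $d\ge1$ and $n\ge d+6$, some random $X\in\mathcal F$ satisfies
$$\mathbb E\|X\|_1\ge C^{-d}2^{-n},\qquad\mathbb E\|X\|_2^2\le C^d4^{-n},\qquad\mathbb Ee^{\theta\langle b,X\rangle}\le\exp\big(\theta^2C^d4^{-n}/K_n\big)$$
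for all real $\theta$ and all $b$ with $\|b\|_2\le1$.

**Proof.** For $k\in\mathbb N^d$, put
$$\varphi_k(y)=\prod_j\sqrt2\cos\big((k_j-\tfrac12)\pi y_j\big),\qquad\psi_k(y)=\prod_j\sqrt2\sin\big((k_j-\tfrac12)\pi y_j\big).$$
These are orthonormal bases, and $\mathcal I\varphi_k=\kappa_k\psi_k$ with $\kappa_k=\prod_j((k_j-\frac12)\pi)^{-1}$. For $k\in\Gamma_i$ we have $7^{-d}2^{-i}\le\kappa_k\le2^{-i}$.

Set $\epsilon=2^{-n}$. With independent standard Gaussians $\xi_k$, define
$$Z=K_n^{-1/2}\sum_{k\in\Gamma_n}\xi_k\varphi_k,\qquad W=K_n^{-1/2}\sum_{k\in\Gamma_n}\xi_k\frac{\epsilon}{\kappa_k}\psi_k.$$
Then $\langle\mathcal ID,W\rangle=\epsilon\langle D,Z\rangle$. Let $X$ be the $L_2$ projection of $\epsilon W$ onto $\mathcal F$.

The projection is odd and $1$-Lipschitz, so $\mathbb E\|X\|_2^2\le49^d\epsilon^2$. Also $\langle b,X\rangle$ is an odd function of $(\xi_k)$ with Lipschitz constant at most $7^d\epsilon/\sqrt{K_n}$. A centered $v$-Lipschitz function of a standard Gaussian vector has moment generating function at most $e^{\theta^2v^2/2}$ (Boucheron et al., 2013, Theorem 5.5). This proves the last two claims.

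It remains to show that the projection is not too small. The variance of $Z(y)$ is at most $2^d$ and integrates to one. Therefore $\mathbb E\|Z\|_1\ge\sqrt{2/\pi}\;2^{-d/2}$.

Put $j=n-d-6$. By Lemma 7, the unit ball of $L_\infty$ has a subset $\mathcal D$ of size at most $e^{3K_j}$ such that $\mathcal I\mathcal D$ is a $3\cdot2^{-j}$-net of $\mathcal F$ in $L_2$. Each $\langle D,Z\rangle$ with $D\in\mathcal D$ is Gaussian with variance at most $1/K_n$, so
$$\mathbb E\max_{D\in\mathcal D}\langle D,Z\rangle\le\sqrt{6K_j/K_n}\le\sqrt{6/64}\;2^{-d/2}.$$
Let $D'$ be the first element of $\mathcal D$ with $\|\mathcal I(\operatorname{sgn}Z-D')\|_2\le3\cdot2^{-j}$, and put $\widetilde D=(\operatorname{sgn}Z-D')/2$. Then
$$\|\widetilde D\|_\infty\le1,\qquad\|\mathcal I\widetilde D\|_2\le96\cdot2^d\epsilon,\qquad\mathbb E\langle\widetilde D,Z\rangle\ge2^{-d/2}/5.$$

The projection $X$ maximizes $\epsilon\langle f,W\rangle-\frac12\|f\|_2^2$ over $f\in\mathcal F$. Comparing it with $t\,\mathcal I\widetilde D$ for $t\in[0,1]$ gives
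$$\mathbb E\langle X,W\rangle\ge\epsilon\Big(\tfrac15t\,2^{-d/2}-\tfrac12t^2(96\cdot2^d)^2\Big).$$
The best choice of $t$ yields $\mathbb E\langle X,W\rangle\ge C^{-d}\epsilon$.

Finally, each $W(y)$ is Gaussian with variance at most $98^d$. Hölder's inequality gives
$$\mathbb E\langle X,W\rangle\le(\mathbb E\|X\|_1)^{1/2}(\mathbb E\|X\|_2^2)^{1/4}(\mathbb E\|W\|_4^4)^{1/4}\le C^d(\epsilon\,\mathbb E\|X\|_1)^{1/2}.$$
Thus $\mathbb E\|X\|_1\ge C^{-d}\epsilon$. ∎

### D.2 Lower bounds in Theorems 1–3

**Hard family.** Use the notation of Section 3.4, and put
$$y_j(s)=\big(1-|2s/\Delta-(2j-1)|\big)_+,\qquad\alpha=\min(1,L\Delta/4).$$
For $X=\mathcal ID\in\mathcal F$, define $F(h)=\alpha^dX(y_1(h_1),\dots,y_d(h_d))$. This function vanishes outside $\Omega$. The tent functions $y_j$ map the uniform law on $\Omega$ to the uniform law on $[0,1]^d$. So Lemma 8 transfers to $F/\alpha^d$, after replacing a test function on $\Omega$ by its conditional mean given $y$.

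**Realization by a hidden state.** The state holds an epoch counter and either a list $(V_1,\dots,V_{j-1})$ or a failure symbol. At epoch $j\in\{1,\dots,d-1\}$, a list is extended by a value $V_j$ with sub-probability density $\alpha\mathbf 1\{0\le V_j\le y_j(h_j)\}$. With the remaining probability it is replaced, permanently, by the failure symbol.

A Bernoulli reward is paid at epoch $d$ only, after which the state is absorbing. Its mean is $1/2$ after a failure, and otherwise
$$\frac12+\frac\alpha2\,a_d\int_0^{y_d(h_d)}D(V_1,\dots,V_{d-1},s)\,ds.$$
This environment realizes $F$. Its transitions and mean rewards have Lipschitz constant at most $4\alpha/\Delta\le L$. For $d=1$ it has three states.

For $d>1$, replace $D$ by its averages on a fine grid, and store only the grid cell of each $V_j$. This gives a member of $\mathcal L_\infty$ whose realized function converges uniformly to $F$ as the grid is refined. For a fixed learner and $T$, coupling the rewards shows that the regret converges too. The lower bound therefore holds for the supremum over $\mathcal L_\infty$.

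**Realization by tests.** Draw $V$ uniformly from $[0,1]^d$. Check each condition $V_j\le y_j(h_j)$ with two tests on $h_j$. Pay a Bernoulli reward with mean $\frac12+\frac12a_d\alpha^dD(V)$ if all conditions hold, and with mean $\frac12$ otherwise. This realizes $F$ with $2d$ coordinate tests.

**Choosing the resolution.** Let $m_n=\binom{n+d-1}{d-1}$. By Lemmas 6 and 8, the regret is at least $C^{-d}pT\alpha^d2^{-n}$ whenever $n\ge d+6$ and
$$8^nm_n\ge C_2^d\alpha^{2d}pT,\tag{4}$$
where $C_2$ is a sufficiently large constant.

Let $n$ be the least integer satisfying (4). Uniformly over $1\le d\le(\log T)^{1/4}$, we have $n=(1+o(1))\log_8T$, so $n\ge d+6$. Minimality gives
$$2^{-n}\ge\tfrac12\big(m_{n-1}/(C_2^d\alpha^{2d}pT)\big)^{1/3}.$$
Since $p=(B/d)^d$, $\alpha\ge c/d$ and $m_{n-1}\ge(n/d)^{d-1}$, we obtain
$$R_T^\star\ge C^{-d}T^{2/3}\big(p^2\alpha^dm_{n-1}\big)^{1/3}\ge T^{2/3}\left(\frac{c_1^d(\log T)^{d-1}}{d^{4d}}\right)^{1/3}\tag{5}$$
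for a constant $c_1\in(0,1]$ that does not depend on $d$.

Taking $d=1$ proves the lower bound in Theorem 1 in both settings. Taking $d=H-1$ proves the fixed-jump lower bounds in Theorems 2 and 3.

For a fixed time budget, take $d=\lfloor(c_1\log T)^{1/4}/2\rfloor$. The right side of (5) is then at least $T^{2/3}(16^d/\log T)^{1/3}$. This completes Theorem 2. ∎

### D.3 Lower bound in Theorem 4

**Hard family.** Let $d=H-1$, and divide $\Omega$ into $R^d$ equal cubes. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Put a rescaled copy on each small cube. Multiply the copies by independent uniform signs and by $\epsilon=c_0R^{-(d+1)/2}$, and let $F$ be their sum.

**Realization by two tests.** Fourier inversion in polar coordinates gives
$$F(h)=\int_{\mathbb S^{d-1}}G_w(w\cdot h)\,dw,\qquad G_w(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\hat F(rw)e^{irs}\,dr.$$
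Each $G_w$ is real and smooth. Since $F(0)=0$, for $h\in[0,1]^d$ we have
$$F(h)=\int_{\mathbb S^{d-1}}\int_{-\sqrt d}^{\sqrt d}G_w'(s)\big(\mathbf 1\{s\le w\cdot h\}-\mathbf 1\{s\le0\}\big)\,ds\,dw.$$
Let $M$ be the integral of $|G_w'(s)|$ over the same domain. By Cauchy–Schwarz and Plancherel's identity,
$$M^2\le C\int_{\mathbb R^d}|\xi|^{d+1}|\hat F(\xi)|^2d\xi\le C\|F\|_{L_2}\|\nabla^{d+1}F\|_{L_2}\le C\epsilon^2R^{d+1}=Cc_0^2.$$
Choose $c_0$ small enough that $M\le1$.

The environment draws $(w,s)$ with density $|G_w'(s)|/M$. It pays a Bernoulli reward with mean
$$\frac12+\frac M2\,a_d\operatorname{sgn}\big(G_w'(s)\big)\big(\mathbf 1\{s\le w\cdot h\}-\mathbf 1\{s\le0\}\big)\mathbf 1\{h_d\le1\}.$$
This realizes $F$ with two tests. The quantity $w\cdot h$ is the position of a hidden variable that moves at a random constant speed between consecutive epochs.

**Choosing the resolution.** We have $\|F\|_1=c\epsilon$ and $\|F\|_2\le\epsilon$. By Hoeffding's lemma, Lemma 6 applies with $v=\epsilon R^{-d/2}$.

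Take $R=\lceil T^{1/(2d+1)}\rceil$, so that $\epsilon\sqrt{T/R^d}\le c_0$. After decreasing $c_0$ if necessary, Lemma 6 gives
$$R_T^\star\ge cT\epsilon\ge c'T^{\frac{3d+1}{4d+2}}=c'T^{\frac{3H-2}{4H-2}}.\qquad∎$$
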